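# Trace-norm minimization with quantum Bregman proximity operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization, over positive semidefinite matrices, of a convex function plus the trace norm of an affine map whose linear part is given as a difference of positive maps. We prove that, at every matrix with positive semidefinite Hermitian part, the trace norm is smooth relative to the quantum relative entropy, with an absolute constant. This leads to an algorithm which alternates one Bregman proximity step with one polar decomposition. Its averaged iterates have objective error $O(1/n)$, with no explicit dependence on the dimensions. In particular, bilinear games between $d\times d$ density matrices and an operator-norm ball are solved to accuracy $\varepsilon$ in $O(\kappa\log d/\varepsilon)$ iterations, where $\kappa$ is the norm of the sum of the two positive maps. To our knowledge, such a bound was previously available only for diagonal dual variables. For two-set feasibility problems in unrestricted dimension, the rate is optimal, up to an absolute constant, among deterministic methods based on left and right Bregman projections.

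**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 15A45, 65K05, 81P17, 90C22.

**Keywords:** Area convexity, Bregman projection, Bregman proximity operator, polar decomposition, quantum relative entropy, semidefinite programming, trace norm.

## 1 Introduction

### 1.1 Standing assumptions

We write $H_d$ for the space of Hermitian $d\times d$ matrices, and $H_d^+$ and $H_d^{++}$ for its positive semidefinite and positive definite cones. A *state* is an element of $H_d^+$ of trace one. For complex square matrices, we set
$$\langle M,N\rangle=\operatorname{Re}\operatorname{tr}M^*N,\qquad \operatorname{Re}M=\tfrac12(M+M^*),\qquad |M|=(M^*M)^{1/2},\qquad \|M\|_1=\operatorname{tr}|M|.$$
The operator norm is $\|M\|$, and $M$ is a *contraction* if $\|M\|\le1$. A *polar factor* of $Z$ is any unitary $W$ such that $Z=W|Z|$. It can be read off a singular value decomposition, and it satisfies $Z=|Z^*|W$ and $\langle W,Z\rangle=\|Z\|_1$.

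The *quantum relative entropy* of two positive semidefinite matrices is
$$D(X,Y)=\begin{cases}\operatorname{tr}(X\log X-X\log Y-X+Y),&\text{if }\operatorname{ran}X\subset\operatorname{ran}Y;\\+\infty,&\text{otherwise.}\end{cases}\tag{1}$$
For positive definite $Y$, it is the Bregman distance of $f\colon X\mapsto\operatorname{tr}(X\log X-X)$. Our data satisfy the following conditions.

**A1** $\varphi\colon H_d\to\left]-\infty,+\infty\right]$ is convex and lower semicontinuous, and $\operatorname{dom}\varphi\cap H_d^{++}\ne\varnothing$.

**A2** $B\in H_m$ and $\mathcal L=\mathcal L_+-\mathcal L_-$, where $\mathcal L_\pm\colon H_d\to H_m$ are linear and *positive*, i.e., they map $H_d^+$ into $H_m^+$. We set $\mathcal P=\mathcal L_++\mathcal L_-$.

**A3** $\kappa>0$, and $\operatorname{tr}\mathcal PX\le\kappa\operatorname{tr}X$ for every $X\in H_d^+$.

Every nonzero linear map $\mathcal L$ has such a decomposition with $\kappa$ equal to its completely bounded trace norm, or diamond norm [16, Theorem 8.5]. We regard the decomposition as part of the data. It is explicit in all the examples of Section 5.

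### 1.2 Problem statement

We consider the problem
$$\text{minimize}\quad F\colon X\mapsto\varphi(X)+\|\mathcal LX-B\|_1\quad\text{over}\quad H_d^+.\tag{2}$$
The function $\varphi$ is to be used only through its left proximity operator
$$\overleftarrow{\operatorname{prox}}_{\varphi/\alpha}\colon H_d^{++}\to H_d^{++}\colon Y\mapsto\operatorname*{argmin}_{X\in H_d^+}\ \varphi(X)+\alpha D(X,Y),\qquad\alpha>0.\tag{3}$$

Two questions lead to (2). The first comes from the work of Bauschke, Combettes, and Noll [3]. For a class of jointly convex Bregman distances which contains (1), they alternate left and right proximity operators to minimize $\varphi(X)+\psi(Y)+D(X,Y)$. This problem is a relaxation of the minimization of $\varphi+\psi$, and its solutions are in general different. When $\varphi$ and $\psi$ are the indicator functions of two sets of states with a common positive definite point, their estimates and Pinsker's inequality give $\|X_{n+1}-Y_n\|_1=O(n^{-1/2})$. In Euclidean geometry, primal-dual methods solve the unrelaxed problem at the rate $O(1/n)$ [5]. Can the operators (3) achieve this rate without a loss that is polynomial in the dimension?

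The second question concerns the case of a linear objective on the set of states. Then (2) is the semidefinite game
$$\min_{X\text{ state}}\ \max_{U\in H_m,\ \|U\|\le1}\ \langle C,X\rangle+\langle U,\mathcal LX-B\rangle.\tag{4}$$
For $\kappa=1$, matrix multiplicative weights solve it to accuracy $\varepsilon$ in $O(\log d/\varepsilon^2)$ iterations [2, 21]. Smoothing and mirror-prox methods need $O(\sqrt{m\log d}/\varepsilon)$ iterations [13, 15]. The factor $\sqrt m$ appears because a function which is 1-strongly convex for the operator norm oscillates by at least $m/2$ on the unit ball.

Sherman [18] removed this factor when $X$ and $U$ are both diagonal, by means of area convexity. Jambulapati and Tian [7] allowed general states $X$ while keeping $U$ diagonal. The direct matrix analogue of their regularizer is not even convex (Remark 5.6).

We answer both questions with one algorithm. Fix $\alpha\ge24\kappa$ and $X_0\in H_d^{++}$, set $S_0=0$ and $W_{-1}=V_{-1}=I$, and iterate, for $n\ge0$,
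$$\left\lfloor\begin{aligned}
&W_n=V_n+iU_n\ \text{ is a polar factor of }\ \mathcal PX_n+i(S_n+\mathcal LX_n-B),\quad V_n,U_n\in H_m,\\
&C_n=\mathcal L^*U_n-\mathcal P^*(V_n-V_{n-1}),\\
&X_{n+1}=\overleftarrow{\operatorname{prox}}_{\varphi/\alpha}\big(\exp(\log X_n-C_n/\alpha)\big),\\
&S_{n+1}=S_n+\mathcal LX_{n+1}-B.
\end{aligned}\right.\tag{5}$$
Our main result (Theorem 4.3) implies that, under **A1**–**A3** and with $\alpha=24\kappa$,
$$(\forall X\in H_d^+)\qquad F\Big(\frac{X_1+\dots+X_n}{n}\Big)\le F(X)+\kappa\,\frac{24D(X,X_0)+\operatorname{tr}X}{n}.\tag{6}$$
No commutativity is assumed, and $X$ may be singular.

The proof rests on a matrix inequality (Theorem 3.3), whose simplest case is the following. If $0\preceq Y\preceq\operatorname{Re}Z$ and $Y'\succeq0$, if $W$ is a polar factor of $Z$, and if $\zeta\in\mathbb C$ satisfies $|\zeta|\le1$, then
$$\|Z+\zeta(Y'-Y)\|_1\le\|Z\|_1+\langle W,\zeta(Y'-Y)\rangle+4D(Y',Y).\tag{7}$$
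Thus $S\mapsto\|Y+iS\|_1$ is a smoothing of the trace norm, adapted to the entropic geometry at $Y$, whose error is at most $\operatorname{tr}Y$ in every dimension.

Section 2 gathers facts about the relative entropy. Inequality (7) is proved in Section 3, and algorithm (5) is analyzed in Section 4. Section 5 contains the applications, a matching lower bound, and a comparison with earlier work.

## 2 Auxiliary results

For $Y\in H_m^+$ and $M\in\mathbb C^{m\times m}$, the Bogoliubov–Kubo–Mori form is
$$q_Y(M)=\langle M,\mathcal J_YM\rangle,\qquad\text{where}\qquad\mathcal J_YM=\int_0^1Y^sMY^{1-s}\,ds.\tag{8}$$
It depends continuously on $Y$. In an eigenbasis of $Y$, the operator $\mathcal J_Y$ multiplies the entry $M_{jk}$ by the logarithmic mean of the eigenvalues $y_j$ and $y_k$. Hence $\sqrt{q_Y}$ is a seminorm which is invariant under $M\mapsto M^*$, so that
$$(\forall\zeta\in\mathbb C)\qquad q_Y(\operatorname{Re}(\zeta M))\le|\zeta|^2q_Y(M).\tag{9}$$
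If $Y$ is positive definite, the same diagonalization gives
$$\mathcal J_Y^{-1}M=\int_0^\infty(Y+tI)^{-1}M(Y+tI)^{-1}\,dt.\tag{10}$$

**Lemma 2.1**

(i) *$D$ is nonnegative, positively homogeneous, and jointly convex.*

(ii) *If $\mathcal T$ is a positive trace-preserving linear map, then $D(\mathcal TX',\mathcal TX)\le D(X',X)$ for all $X,X'\succeq0$.*

(iii) *$q_{Y_1}(M)+q_{Y_2}(M)\le q_{Y_1+Y_2}(M)$ for all $Y_1,Y_2\in H_m^+$ and all $M$.*

*Proof.* (i): See [11]. (ii): See [12, Theorem 1]. (iii): By Lieb's theorem [10], $Y\mapsto\operatorname{tr}M^*Y^sMY^{1-s}$ is concave on $H_m^+$ for $0<s<1$. It is also positively homogeneous, and hence superadditive. ■

**Lemma 2.2** *For all $X,X'\in H_d^+$,*
$$D(\mathcal L_+X',\mathcal L_+X)+D(\mathcal L_-X',\mathcal L_-X)\le\kappa D(X',X).\tag{11}$$

*Proof.* The map $X\mapsto\kappa^{-1}\big(\mathcal L_+X\oplus\mathcal L_-X\oplus(\kappa\operatorname{tr}X-\operatorname{tr}\mathcal PX)\big)$ is positive and trace-preserving. Since $D$ is additive over direct sums, the claim follows from Lemma 2.1(i)&(ii). ■

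**Lemma 2.3** *Let $Y\in H_d^{++}$, $C\in H_d$, and $\alpha>0$. Then $X'=\overleftarrow{\operatorname{prox}}_{\varphi/\alpha}(\exp(\log Y-C/\alpha))$ is well defined and positive definite. It satisfies*
$$\alpha(\log Y-\log X')-C\in\partial\varphi(X')\tag{12}$$
*and, for every $X\in H_d^+$,*
$$\varphi(X')+\langle C,X'-X\rangle+\alpha D(X,X')+\alpha D(X',Y)\le\varphi(X)+\alpha D(X,Y).\tag{13}$$

*Proof.* The function $f$ is supercoercive and of Legendre type [9]. The first assertion and (12) therefore follow from [3, Lemma 2.13(i) and Propositions 3.5(i) and 3.10(i)]. To obtain (13), combine (12) with the identity
$$\langle\log Y-\log X',X-X'\rangle=D(X,X')+D(X',Y)-D(X,Y).\qquad■$$

**Lemma 2.4** *Let $Y,Y'\in H_m^+$, let $N\in H_m$, and let $\lambda>0$ satisfy $\lambda\ge\|N\|$. Then*
$$\langle N,Y'-Y\rangle\le\lambda D(Y',Y)+\lambda^{-1}q_Y(N).\tag{14}$$

*Proof.* Replacing $N$ by $N/\lambda$, we may assume that $\|N\|\le\lambda=1$. Lemma 2.1(i) gives $D(Y'+\epsilon I,Y+\epsilon I)\le D(Y',Y)$ for $\epsilon>0$, so we may also assume that $Y$ is positive definite.

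Set $Y_t=\exp(\log Y+tN)$ and $g(t)=\operatorname{tr}Y_t$. Duhamel's formula yields $g'(t)=\langle N,Y_t\rangle$, $g''(t)=q_{Y_t}(N)$, and
$$g'''(t)=2\iint_{a,b,c\ge0,\ a+b+c=1}\operatorname{tr}\big(Y_t^aNY_t^bNY_t^cN\big)\,da\,dc.$$
The integrand is invariant under cyclic permutations of $(a,b,c)$. The integral is therefore three times the integral over the region where $b$ is the largest of the three numbers. In that region $a,c\le1/2$, and
$$\big|\operatorname{tr}(Y_t^aNY_t^bNY_t^cN)\big|=\Big|\operatorname{tr}\big[(Y_t^aNY_t^{1/2-a})(Y_t^{1/2-c}NY_t^c)N\big]\Big|\le h(a)h(c),$$
where $h(a)$ is the Hilbert–Schmidt norm of $Y_t^aNY_t^{1/2-a}$. Since $\int_0^{1/2}h^2=g''(t)/2$, the Cauchy–Schwarz inequality gives
$$|g'''(t)|\le6\Big(\int_0^{1/2}h\Big)^2\le\tfrac32g''(t).$$
Consequently,
$$g(1)-g(0)-g'(0)\le g''(0)\int_0^1(1-t)e^{3t/2}\,dt\le q_Y(N).$$
We conclude by observing that $0\le D(Y',Y_1)=D(Y',Y)-\langle N,Y'\rangle+g(1)-g(0)$. ■

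## 3 Polar factors and relative entropy

The following comparison is the step which deals with noncommutativity.

**Proposition 3.1** *Let $Z\in\mathbb C^{m\times m}$ and suppose that $0\preceq Y\preceq\operatorname{Re}Z$. Then, for every $M\in\mathbb C^{m\times m}$,*
$$q_Y(M)\le\operatorname{tr}\big(|Z^*|MM^*\big)+\operatorname{tr}\big(|Z|M^*M\big).\tag{15}$$

*Proof.* By continuity, we may add $\epsilon I$ to $Y$ and to $Z$. We thus assume that $Y$ is positive definite, which makes $Z$ invertible.

The right-hand side of (15) is $\langle M,\mathcal SM\rangle$, where $\mathcal SM=|Z^*|M+M|Z|$. The operator $\mathcal S$ is positive definite on $\mathbb C^{m\times m}$. Left and right multiplications commute, so the identity
$$\frac1{\sigma+\tau}=\frac2\pi\int_0^\infty\frac{t^2\,dt}{(\sigma^2+t^2)(\tau^2+t^2)}\qquad(\sigma,\tau>0)$$
gives
$$\mathcal S^{-1}M=\frac2\pi\int_0^\infty t(ZZ^*+t^2I)^{-1}\,M\,t(Z^*Z+t^2I)^{-1}\,dt.\tag{16}$$

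Let $t>0$. Expanding $(Z-\frac t2I)^*(Z-\frac t2I)\succeq0$, we obtain $Z^*Z+t^2I\succeq t(Y+\frac{3t}4I)$. The same bound holds for $ZZ^*+t^2I$. Since inversion reverses the order, both $t(Z^*Z+t^2I)^{-1}$ and $t(ZZ^*+t^2I)^{-1}$ are bounded above by $(Y+\frac{3t}4I)^{-1}$.

Now $\operatorname{tr}M^*A_1MA_2$ is increasing in each of $A_1\succeq0$ and $A_2\succeq0$. Hence (16) and (10) yield
$$\mathcal S^{-1}\preceq\frac2\pi\cdot\frac43\,\mathcal J_Y^{-1}\preceq\mathcal J_Y^{-1}.$$
Inverting once more, we obtain $\mathcal J_Y\preceq\mathcal S$. ■

For a contraction $W'$, we define its *defect* at $Z$ by
$$\delta(W',Z)=\|Z\|_1-\langle W',Z\rangle\ge0.\tag{17}$$

**Proposition 3.2** *Suppose that $0\preceq Y\preceq\operatorname{Re}Z$, that $W$ is a polar factor of $Z$, and that $W'$ is a contraction. Then $q_Y(W'-W)\le4\delta(W',Z)$.*

*Proof.* Set $M=W'-W$. Then
$$M^*M\preceq2I-2\operatorname{Re}(W'^*W)\qquad\text{and}\qquad MM^*\preceq2I-2\operatorname{Re}(WW'^*).$$
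Since $Z=W|Z|=|Z^*|W$, each of the two traces in (15) is at most $2\delta(W',Z)$. ■

**Theorem 3.3** *Let $W$ be a polar factor of $Z\in\mathbb C^{m\times m}$. Let $(Y_j)$ and $(Y_j')$ be finite families in $H_m^+$ such that $\sum_jY_j\preceq\operatorname{Re}Z$. Let $\rho\ge1$, let $(\zeta_j)$ be complex numbers of modulus at most $\rho$, and set $\Delta=\sum_j\zeta_j(Y_j'-Y_j)$. Then*
$$\|Z+\Delta\|_1\le\|Z\|_1+\langle W,\Delta\rangle+4\rho^2\sum_jD(Y_j',Y_j).\tag{18}$$
*Equivalently, every contraction $W'$ satisfies*
$$\langle W'-W,\Delta\rangle\le\delta(W',Z)+4\rho^2\sum_jD(Y_j',Y_j).\tag{19}$$

*Proof.* The two statements are equivalent because $\|Z+\Delta\|_1$ is the maximum of $\langle W',Z+\Delta\rangle$ over all contractions $W'$.

To prove (19), set $M=W'-W$, $N_j=\operatorname{Re}(\bar\zeta_jM)$, and $\lambda=4\rho^2$. Then $\|N_j\|\le2\rho\le\lambda$, and Lemma 2.4 gives
$$\langle M,\Delta\rangle=\sum_j\langle N_j,Y_j'-Y_j\rangle\le\lambda\sum_jD(Y_j',Y_j)+\lambda^{-1}\sum_jq_{Y_j}(N_j).$$
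With $Y=\sum_jY_j$, it follows from (9), Lemma 2.1(iii), and Proposition 3.2 that
$$\sum_jq_{Y_j}(N_j)\le\rho^2q_Y(M)\le\lambda\,\delta(W',Z).\qquad■$$

The analysis of the algorithm uses two special cases.

**Corollary 3.4** *Let $X,X'\in H_d^+$ and let $Z\in\mathbb C^{m\times m}$ satisfy $\operatorname{Re}Z=\mathcal PX$.*

(i) *If $W$ is a polar factor of $Z$, then*
$$\delta\big(W,\,Z+(\mathcal P+i\mathcal L)(X'-X)\big)\le8\kappa D(X',X).$$

(ii) *If $W'$ and $W''$ are contractions, then*
$$\langle W'-W'',\mathcal P(X'-X)\rangle\le\delta(W',Z)+\delta(W'',Z)+8\kappa D(X',X).$$

*Proof.* We apply Theorem 3.3 with $Y_\pm=\mathcal L_\pm X$ and $Y'_\pm=\mathcal L_\pm X'$, and then Lemma 2.2. (i): Use (18) with $\zeta_\pm=1\pm i$ and $\rho=\sqrt2$. (ii): Use (19) for $W'$ with $\zeta_\pm=1$ and for $W''$ with $\zeta_\pm=-1$, and add the two inequalities. ■

## 4 Alternating proximity operators and polar factors

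In this section, $\alpha\ge24\kappa$ and the sequences are generated by (5), with arbitrary choices of polar factors. By Lemma 2.3, they are well defined and every $X_n$ is positive definite. We set
$$Z_n=\mathcal PX_n+iS_n\qquad\text{and}\qquad e_n=\delta(W_{n-1},Z_n).$$
For $X\in H_d^+$, we introduce the Lyapunov function
$$G_n(X)=\alpha D(X,X_n)+\|Z_n\|_1+e_n+\langle V_{n-1},\mathcal P(X-X_n)\rangle.\tag{20}$$

**Proposition 4.1** *Let $X\in H_d^+$. Then $G_0(X)=\alpha D(X,X_0)+\operatorname{tr}\mathcal PX$ and, for every $n\ge0$,*
$$G_n(X)\ge\|\mathcal PX+iS_n\|_1+16\kappa D(X,X_n).\tag{21}$$

*Proof.* Since $Z_0=\mathcal PX_0\succeq0$ and $W_{-1}=I$, we have $\|Z_0\|_1=\operatorname{tr}\mathcal PX_0$ and $e_0=0$. This gives the value of $G_0(X)$.

Let $W'$ be a polar factor of $\mathcal PX+iS_n=Z_n+\mathcal P(X-X_n)$. Corollary 3.4(ii), applied at $Z_n$ with $W''=W_{n-1}$, yields
$$\begin{aligned}\|\mathcal PX+iS_n\|_1&=\|Z_n\|_1-\delta(W',Z_n)+\langle W',\mathcal P(X-X_n)\rangle\\&\le\|Z_n\|_1+e_n+\langle V_{n-1},\mathcal P(X-X_n)\rangle+8\kappa D(X,X_n).\end{aligned}$$
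Since $\alpha-8\kappa\ge16\kappa$, we obtain (21). ■

**Proposition 4.2** *Let $X\in H_d^+$ and $n\ge0$. Then*
$$G_{n+1}(X)+\varphi(X_{n+1})+(\alpha-24\kappa)D(X_{n+1},X_n)\le G_n(X)+\varphi(X)+\langle U_n,\mathcal LX-B\rangle.\tag{22}$$

*Proof.* Set $\delta_n=\delta(W_n,Z_n)$. By (17),
$$\begin{aligned}\|Z_{n+1}\|_1-\|Z_n\|_1&=e_{n+1}-\delta_n+\langle W_n,Z_{n+1}-Z_n\rangle\\&=e_{n+1}-\delta_n+\langle V_n,\mathcal P(X_{n+1}-X_n)\rangle+\langle U_n,\mathcal LX_{n+1}-B\rangle.\end{aligned}$$
We insert this identity into (20) and use the definition of $C_n$. The result is
$$G_{n+1}(X)-G_n(X)=\alpha D(X,X_{n+1})-\alpha D(X,X_n)+\langle C_n,X_{n+1}-X\rangle+\langle U_n,\mathcal LX-B\rangle+\omega_n,\tag{23}$$
where
$$\omega_n=2e_{n+1}-e_n-\delta_n+\langle V_n-V_{n-1},\mathcal P(X_{n+1}-X_n)\rangle.$$

The matrix $W_n$ is a polar factor of $\widehat Z_n=\mathcal PX_n+i(S_n+\mathcal LX_n-B)$, and
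$$Z_{n+1}=\widehat Z_n+(\mathcal P+i\mathcal L)(X_{n+1}-X_n).$$
Hence Corollary 3.4(i) gives $e_{n+1}\le8\kappa D(X_{n+1},X_n)$. Corollary 3.4(ii), applied at $Z_n$ with $W'=W_n$ and $W''=W_{n-1}$, gives
$$\langle V_n-V_{n-1},\mathcal P(X_{n+1}-X_n)\rangle\le\delta_n+e_n+8\kappa D(X_{n+1},X_n).$$
Thus $\omega_n\le24\kappa D(X_{n+1},X_n)$.

Finally, by (13), the sum of the first three terms on the right-hand side of (23) is at most $\varphi(X)-\varphi(X_{n+1})-\alpha D(X_{n+1},X_n)$. ■

We can now prove the main result. For $n\ge1$, we write
$$\overline X_n=\frac1n\sum_{k=1}^nX_k\qquad\text{and}\qquad\overline U_n=\frac1n\sum_{k=0}^{n-1}U_k.$$

**Theorem 4.3** *Suppose that **A1**–**A3** hold and that $\alpha\ge24\kappa$. Then, for every $n\ge1$ and every $X\in H_d^+$, we have $\|\overline U_n\|\le1$ and*
$$F(\overline X_n)\le\varphi(X)+\langle\overline U_n,\mathcal LX-B\rangle+\frac{\alpha D(X,X_0)+\operatorname{tr}\mathcal PX}{n}.\tag{24}$$
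*In particular, $F(\overline X_n)\to\inf F(H_d^+)$, and (6) holds when $\alpha=24\kappa$.*

*If, moreover, $\varphi$ is an indicator function, $X\in\operatorname{dom}\varphi$, and $\mathcal LX=B$, then*
$$\|\mathcal L\overline X_n-B\|_1\le\frac{\alpha D(X,X_0)+\sqrt{2\alpha D(X,X_0)\operatorname{tr}\mathcal PX}}{n}.\tag{25}$$

*Proof.* Each $U_k$ is the imaginary part of a unitary matrix, so $\|\overline U_n\|\le1$. Summing (22) and using Proposition 4.1 and the convexity of $\varphi$, we obtain
$$n\varphi(\overline X_n)+\|\mathcal PX+iS_n\|_1\le n\varphi(X)+n\langle\overline U_n,\mathcal LX-B\rangle+\alpha D(X,X_0)+\operatorname{tr}\mathcal PX.\tag{26}$$
Let $\Sigma$ be a Hermitian unitary matrix such that $\langle\Sigma,S_n\rangle=\|S_n\|_1$. Testing against the unitary matrices $(\cos\theta)I+i(\sin\theta)\Sigma$ shows that
$$\|\mathcal PX+iS_n\|_1\ge\sqrt{(\operatorname{tr}\mathcal PX)^2+\|S_n\|_1^2}.\tag{27}$$
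Since $S_n=n(\mathcal L\overline X_n-B)$, both (24) and (25) follow from (26) and (27). The remaining assertions follow from (24) and the inequality $\langle\overline U_n,\mathcal LX-B\rangle\le\|\mathcal LX-B\|_1$. ■

Under an interiority condition, the iterates converge without averaging. We call $(X,U)\in H_d^{++}\times H_m$ a *Kuhn–Tucker pair* if $\mathcal LX=B$ and $-\mathcal L^*U\in\partial\varphi(X)$.

**Theorem 4.4** *Suppose that **A1**–**A3** hold, that $\alpha>24\kappa$, that $\mathcal PI$ is positive definite, and that there is a Kuhn–Tucker pair $(X^\circ,U^\circ)$ with $\|U^\circ\|<1$. Then $(X_n)$ converges to a positive definite solution $\widetilde X$ of (2), and $\mathcal L\widetilde X=B$.*

*Proof.* Let $(X,U)$ be any Kuhn–Tucker pair. Then $\varphi(X_{n+1})-\varphi(X)\ge-\langle U,S_{n+1}-S_n\rangle$, and (22) gives
$$G_{n+1}(X)-\langle U,S_{n+1}\rangle+(\alpha-24\kappa)D(X_{n+1},X_n)\le G_n(X)-\langle U,S_n\rangle.\tag{28}$$
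By (21) and (27),
$$G_n(X^\circ)-\langle U^\circ,S_n\rangle\ge(1-\|U^\circ\|)\|S_n\|_1+16\kappa D(X^\circ,X_n).$$
Hence $(S_n)$ and $(D(X^\circ,X_n))$ are bounded, and $D(X_{n+1},X_n)\to0$. Since $X^\circ$ is positive definite, $(X_n)$ stays in a compact subset of $H_d^{++}$. It follows that $X_{n+1}-X_n\to0$.

For fixed $k$, we therefore have $S_{n+k}-S_n=k(\mathcal LX_n-B)+o(1)$ as $n\to\infty$. Because $(S_n)$ is bounded and $k$ is arbitrary, $\mathcal LX_n-B\to0$.

Take a subsequence along which $(X_n,S_n)\to(\widetilde X,\widetilde S)$. The matrix $\widetilde Z=\mathcal P\widetilde X+i\widetilde S$ has a positive definite Hermitian part, so it is invertible. Along the subsequence, $Z_n$, $\widehat Z_n$, and $\widehat Z_{n-1}$ all tend to $\widetilde Z$. Thus $W_n$ and $W_{n-1}$ tend to its polar factor $\widetilde V+i\widetilde U$, and $e_n\to0$. Passing to the limit in (12), we see that $(\widetilde X,\widetilde U)$ is a Kuhn–Tucker pair. Since $\|\widetilde U\|\le1$, the matrix $\widetilde X$ solves (2).

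By (28), the sequence $G_n(\widetilde X)-\langle\widetilde U,S_n\rangle$ is nonincreasing. Its limit, computed along the subsequence, is $\|\widetilde Z\|_1-\langle\widetilde U,\widetilde S\rangle=\langle\widetilde V,\mathcal P\widetilde X\rangle$. On the other hand, (21) gives
$$G_n(\widetilde X)-\langle\widetilde U,S_n\rangle\ge\langle\widetilde V,\mathcal P\widetilde X\rangle+16\kappa D(\widetilde X,X_n).$$
Therefore $D(\widetilde X,X_n)\to0$, and $X_n\to\widetilde X$. ■

## 5 Applications and connections with previous works

### 5.1 Joint minimization

Let $\varphi$ and $\psi$ both satisfy **A1**, let $\gamma>0$, and set
$$\Lambda(X,Y)=\varphi(X)+\psi(Y)+\gamma\|X-Y\|_1.$$
We apply (5) in $H_{2d}$ to the function which equals $(\varphi(X)+\psi(Y))/\gamma$ at $X\oplus Y$ and $+\infty$ at matrices that are not block diagonal. The maps $\mathcal L_+$ and $\mathcal L_-$ extract the two diagonal blocks, $B=0$, $\kappa=1$, and $\alpha=24$. Starting from $Y_0=X_0\in H_d^{++}$, $S_0=0$, and $V_{-1}=I$, the algorithm reads
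$$\left\lfloor\begin{aligned}
&V_n+iU_n\ \text{ is a polar factor of }\ X_n+Y_n+i(S_n+X_n-Y_n),\\
&X_{n+1}=\overleftarrow{\operatorname{prox}}_{\varphi/(24\gamma)}\big(\exp(\log X_n+(V_n-V_{n-1}-U_n)/24)\big),\\
&Y_{n+1}=\overleftarrow{\operatorname{prox}}_{\psi/(24\gamma)}\big(\exp(\log Y_n+(V_n-V_{n-1}+U_n)/24)\big),\\
&S_{n+1}=S_n+X_{n+1}-Y_{n+1}.
\end{aligned}\right.\tag{29}$$

**Corollary 5.1** *Let $\overline X_n$ and $\overline Y_n$ be the averages generated by (29), and let $X,Y\in H_d^+$.*

(i) *We have*
$$\Lambda(\overline X_n,\overline Y_n)\le\Lambda(X,Y)+\gamma\,\frac{24D(X,X_0)+24D(Y,X_0)+\operatorname{tr}(X+Y)}{n}.$$

(ii) *If $\psi$ is finite and $\gamma$-Lipschitz on $H_d^+$ for the trace norm, then*
$$(\varphi+\psi)(\overline X_n)\le(\varphi+\psi)(X)+\gamma\,\frac{48D(X,X_0)+2\operatorname{tr}X}{n}.$$

(iii) *Suppose that $\varphi$ and $\psi$ are the indicator functions of sets of states $A_0$ and $A_1$, that $X\in A_0\cap A_1$, and that $D(X,X_0)\le R$. Then $(\overline X_n,\overline Y_n)\in A_0\times A_1$ and*
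$$\|\overline X_n-\overline Y_n\|_1\le\frac{48R+14\sqrt R}{n}.\tag{30}$$

*Proof.* (i): This is (6). (ii): Take $Y=X$ in (i), and note that $(\varphi+\psi)(\overline X_n)\le\Lambda(\overline X_n,\overline Y_n)$. (iii): Apply (25) at $X\oplus X$. ■

### 5.2 Optimality of the rate

Let $A$ be a closed convex set of states which meets $H_d^{++}$. The *left* and *right projections* of $Y\in H_d^{++}$ onto $A$ are the unique minimizers over $A$ of $D(\cdot,Y)$ and of $D(Y,\cdot)$, respectively [3, Example 3.9].

A *method with $n$ projections* is a deterministic rule which has access to two such sets $A_0$ and $A_1$ only through $n$ queries. Each query requests a left or right projection onto one of the sets, and it may depend arbitrarily on the previous answers. The method then returns a matrix $T\in H_d$. Distances below are measured in the trace norm.

**Theorem 5.2** *Let $n\ge1$ and $R>0$. There exists a dimension $d$ with the following property. For every method with $n$ projections, there are closed convex sets of states $A_0$ and $A_1$, with a common positive definite point $X$ satisfying $D(X,I/d)\le R$, for which*
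$$\operatorname{dist}(T,A_0)+\operatorname{dist}(T,A_1)\ge\frac1{16}\min\Big\{1,\frac{R+\sqrt R}{n}\Big\}.\tag{31}$$

*Proof.* If $R\le1$, set $\ell=1$ and $\theta=\sqrt R/2$. If $R>1$, set $\ell=\lceil R\rceil$ and $\theta=1/2$. In both cases, set $a=\theta\ell/(n+\ell)$. The right-hand side of (31) is at most $a/2$.

*A family of instances.* Take pairwise anticommuting Hermitian unitary matrices $\Gamma_1,\dots,\Gamma_{n+2}$ on some space $\mathbb C^p$. For every unit vector $v\in\mathbb R^{n+2}$, the matrix $\Gamma(v)=\sum_hv^{(h)}\Gamma_h$ is Hermitian, unitary, and traceless. Let
$$\mathbb C^d=\mathbb C^{n+\ell}\otimes(\mathbb C^p)^{\otimes(n+1)}.$$
Let $j$ act on the first factor with eigenvalues $1-\ell,\dots,n$. Given unit vectors $v_1,\dots,v_{n+1}$, let $s_k$ act as $\Gamma(v_k)$ on the $k$th copy of $\mathbb C^p$.

These matrices commute. Under the expectation $\mathsf E=d^{-1}\operatorname{tr}$, they are independent random variables, with $j$ uniform and each $s_k$ a symmetric sign. Define the random interval $K=\{1,\dots,n+1\}\cap\left]j,j+\ell\right]$ and, for $1\le k\le n+1$, set
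$$\xi=\prod_{h\in K}(1+s_h),\qquad M_k=1_{\{k\in K\}}\,s_k\prod_{h\in K,\ h<k}\frac{1+s_h}2,\qquad X=\frac{1-\theta+\theta\xi}{d}.$$
We have $\mathsf EM_k=0$ and $\mathsf E(\xi\mid j)=1$. Moreover, $M_k=1_{\{k\in K\}}$ wherever $\xi\ne0$. Hence $X$ is a positive definite state and $\langle M_k,X\rangle=a$ for every $k$.

Since $0\le\xi\le2^\ell$, convexity gives $D(X,I/d)\le\theta\ell\log2$. If $\ell=1$, we also have $D(X,I/d)\le\theta^2\mathsf E(\xi-1)^2\le\theta^2$. Thus $D(X,I/d)\le R$ in both cases.

Consider the following constraints on a state $Y$:
$$(c_1)\quad\langle M_1,Y\rangle=a,\qquad\qquad(c_k)\quad\langle M_k-M_{k-1},Y\rangle=0\quad(2\le k\le n+1).$$
Let $A_0$ be defined by the constraints of even index and $A_1$ by those of odd index. Then $X\in A_0\cap A_1$.

*Choice of the vectors.* The matrix $M_k$ depends only on $v_1,\dots,v_k$, and it is linear in $v_k\in\mathbb R^{n+2}$. Once $v_1,\dots,v_{k-1}$ are fixed, we can therefore choose the unit vector $v_k$ so that $M_k$ is orthogonal to any $n+1$ given Hermitian matrices.

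Suppose that $v_1,\dots,v_r$ have been fixed when a query about $A_b$ arrives; initially $r=0$. If $r$ and $b$ have different parities, we fix $v_{r+1}$ so that $M_{r+1}$ is orthogonal to all previous answers, and we increase $r$ by one. We then answer with the requested projection onto the set of states satisfying those constraints $(c_k)$ of $A_b$ for which $k\le r$. This set contains $A_b$, whatever the remaining vectors are.

After $n$ queries, $r\le n$. We fix the remaining vectors so that the corresponding matrices $M_k$ are orthogonal to all the answers and to $T$.

Each constraint omitted from an answer has index $k\ge r+2$, where $r$ is the value in force for that answer. The answer satisfies it, being orthogonal to both $M_{k-1}$ and $M_k$. Every answer thus lies in the final set $A_b$, and so it is the true projection onto $A_b$.

*The error.* Set $N_r=\sum_{k=1}^r(-1)^{k+1}M_k$. The nonzero terms of the random sequence $(M_k)$ form a run of consecutive ones, possibly empty and possibly followed by a single $-1$. Hence $\|N_r\|\le2$.

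If $r$ is odd, then $\langle N_r,\cdot\rangle=a$ on $A_1$. If $r$ is even, then $\langle N_r,\cdot\rangle=0$ on $A_0$. Since $\langle M_{n+1},T\rangle=0$, we have $\langle N_n,T\rangle=\langle N_{n+1},T\rangle$. It follows that $a\le2\operatorname{dist}(T,A_0)+2\operatorname{dist}(T,A_1)$. ■

**Remark 5.3** Algorithm (29) uses two left projections per iteration, and any two states are at distance at most 2. By (30) and (31), the best worst-case error of a method with $n$ projections, in unrestricted dimension, is therefore of order $\min\{1,(R+\sqrt R)/n\}$. Right projections cannot improve this order.

### 5.3 Semidefinite games

Let $C\in H_d$, and let $\varphi$ be equal to $\langle C,\cdot\rangle$ on the set of states and to $+\infty$ elsewhere. With $X_0=I/d$ and $\alpha=24\kappa$, the proximity step in (5) has the closed form
$$X_n=\frac{\exp(-E_n)}{\operatorname{tr}\exp(-E_n)},\qquad E_n=\frac{n(C+\mathcal L^*\overline U_n)+\mathcal P^*(I-V_{n-1})}{24\kappa}.\tag{32}$$

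**Corollary 5.4** *Under **A2** and **A3**, the duality gap of $(\overline X_n,\overline U_n)$ in the game (4) satisfies*
$$\Big(\langle C,\overline X_n\rangle+\|\mathcal L\overline X_n-B\|_1\Big)-\Big(\lambda_{\min}(C+\mathcal L^*\overline U_n)-\langle\overline U_n,B\rangle\Big)\le\frac{\kappa(24\log d+1)}{n}.\tag{33}$$
*In exact arithmetic, each iteration requires one $d\times d$ matrix exponential, one $m\times m$ polar decomposition, and one application of each of $\mathcal L$, $\mathcal P$, $\mathcal L^*$, and $\mathcal P^*$.*

*Proof.* Every state $X$ satisfies $D(X,I/d)\le\log d$ and $\operatorname{tr}\mathcal PX\le\kappa$. Insert these bounds into (24) and minimize over $X$. ■

**Example 5.5**

(i) *Trace-norm regression.* Let $Q_1,\dots,Q_d\in H_m$ have trace norm at most one, with positive and negative parts $Q_j^\pm$. Take $C=0$ and $\mathcal L_\pm X=\sum_jX_{jj}Q_j^\pm$, so that $\kappa=1$. The iterates (32) are diagonal. They minimize $\|\sum_jp_jQ_j-B\|_1$ over probability vectors $p$ to accuracy $\varepsilon$ in $\lceil(24\log d+1)/\varepsilon\rceil$ iterations, whatever the value of $m$.

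(ii) *Distance between the ranges of two channels.* Let $\Phi\colon H_{d_1}\to H_m$ and $\Psi\colon H_{d_2}\to H_m$ be positive and trace-preserving. Let $\varphi$ be the indicator function of the matrices $X\oplus Y$ whose blocks are states, and let $\mathcal L_+$ and $\mathcal L_-$ apply $\Phi$ and $\Psi$ to the respective blocks. By Theorem 4.3 with $\kappa=1$, the minimum of $\|\Phi X-\Psi Y\|_1$ over pairs of states is found to accuracy $\varepsilon$ in $\lceil(24\log(d_1d_2)+2)/\varepsilon\rceil$ iterations. Problems of this type arise in quantum interactive proofs, where the method of [21] has order $\varepsilon^{-2}$.

(iii) *Quantum optimal transport.* Let $\mathbb C^d$ be a tensor product of $r$ factors, with marginal maps $\mathcal T_j$ and prescribed marginal states $B_j$. Let $0\preceq C\preceq I$ and $v\in\mathbb R$. Take
$$\mathcal LX=\mathcal PX=\mathcal T_1X\oplus\dots\oplus\mathcal T_rX\oplus\langle C,X\rangle,\qquad B=B_1\oplus\dots\oplus B_r\oplus v,\qquad\kappa=r+1.$$
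If some state with these marginals has cost at most $v$, then Corollary 5.4 gives
$$\sum_{j=1}^r\|\mathcal T_j\overline X_n-B_j\|_1+2\max\{0,\langle C,\overline X_n\rangle-v\}\le\frac{(r+1)(24\log d+1)}{n}.$$
The marginals are matched approximately, and no lower bound on their eigenvalues is needed.

### 5.4 Connections with previous works

**Remark 5.6** Sherman's regularizer [18] is built from $c\sum_jx_j\log x_j+\sum_jx_ju_j^2$. Its matrix analogue $cf(X)+\operatorname{tr}XU^2$ fails to be convex for every $c>0$, already for $2\times2$ states and contractions. Indeed, let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $X=\operatorname{diag}(1-\epsilon,\epsilon)$, and $U=\sigma/2$. The second derivative at $(X,U)$ in the direction $\big(-\sigma,\operatorname{diag}(0,1/(2\epsilon))\big)$ equals
$$\frac{2c}{1-2\epsilon}\log\frac{1-\epsilon}{\epsilon}-\frac1{2\epsilon},$$
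which is negative for small $\epsilon$. Algorithm (5) works with $\|X+iS\|_1$ instead. For scalars, this amounts to replacing $xu^2$ by $-x\sqrt{1-u^2}$.

**Remark 5.7**

(i) The idea of letting the primal variable determine the geometry of the dual variable is due to Sherman [18]. It was applied to classical optimal transport in [6]. The closest earlier result is the box-spectraplex algorithm of Jambulapati and Tian [7]. Its setting is the case $\mathcal L_\pm X=\operatorname{diag}(\langle Q_j^\pm,X\rangle)_j$ of (4), with $\kappa=\|\sum_j|Q_j|\|$ and $B$ diagonal. Corollary 5.4 has the same order in that case, and it removes the restriction that the residual be diagonal.

(ii) The extrapolated residual $S_n+\mathcal LX_n-B$ in (5) is borrowed from primal-dual methods [5]. The design of (20) follows Burkholder's method [4], in which a norm is majorized by a special function of two variables. Proposition 3.1 was suggested by Kato's estimates for accretive operators [8]. The bound on $g'''$ in Lemma 2.4 also follows, with a better constant, from Stahl's theorem [19].

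(iii) The proof of Theorem 5.2 uses a resisting oracle [14] and the splitting of a chain into its even and odd links [1, 20]. It concerns access to the sets through projections, and it gives no lower bound for explicitly given instances of (4).

(iv) The bounds quoted in Section 1.2 for [2, 13, 15, 21] depend only on the norm of $\mathcal L$ between the two trace norms. That norm can be much smaller than $\kappa$ for general maps. It equals the least admissible $\kappa$ when $\mathcal L$ is positive.

(v) Sublinear rates for iterative Bregman projections are established in [17]. Their extension to entropic quantum optimal transport requires spectral bounds which are left open there. Example 5.5(iii) treats the unregularized problem by a different algorithm and needs no such bounds.

## References

[1] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *Advances in Neural Information Processing Systems*, vol. 28, 2015.

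[2] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *Journal of the ACM*, vol. 63, article 12, 2016.

[3] H. H. Bauschke, P. L. Combettes, and D. Noll, "Joint minimization with alternating Bregman proximity operators," *Pacific Journal of Optimization*, vol. 2, pp. 401–424, 2006. Statement numbers refer to the version of December 22, 2004.

[4] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, vol. 12, pp. 647–702, 1984.

[5] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Mathematical Programming*, vol. 159, pp. 253–287, 2016.

[6] A. Jambulapati, A. Sidford, and K. Tian, "A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport," *Advances in Neural Information Processing Systems*, vol. 32, 2019.

[7] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

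[8] T. Kato, "Fractional powers of dissipative operators," *Journal of the Mathematical Society of Japan*, vol. 13, pp. 246–274, 1961.

[9] A. S. Lewis, "Convex analysis on the Hermitian matrices," *SIAM Journal on Optimization*, vol. 6, pp. 164–177, 1996.

[10] E. H. Lieb, "Convex trace functions and the Wigner–Yanase–Dyson conjecture," *Advances in Mathematics*, vol. 11, pp. 267–288, 1973.

[11] G. Lindblad, "Expectations and entropy inequalities for finite quantum systems," *Communications in Mathematical Physics*, vol. 39, pp. 111–119, 1974.

[12] A. Müller-Hermes and D. Reeb, "Monotonicity of the quantum relative entropy under positive maps," *Annales Henri Poincaré*, vol. 18, pp. 1777–1788, 2017.

[13] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.

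[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Yu. Nesterov, "Smoothing technique and its applications in semidefinite optimization," *Mathematical Programming*, vol. 110, pp. 245–259, 2007.

[16] V. Paulsen, *Completely Bounded Maps and Operator Algebras*, Cambridge University Press, 2002.

[17] G. Peyré, "Robust sublinear convergence rates for iterative Bregman projections," arXiv:2602.01372, 2026.

[18] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *Proceedings of the 49th ACM Symposium on Theory of Computing*, pp. 452–460, 2017.

[19] H. R. Stahl, "Proof of the BMV conjecture," *Acta Mathematica*, vol. 211, pp. 255–290, 2013.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems*, vol. 29, 2016.

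[21] X. Wu, "Equilibrium value method for the proof of QIP = PSPACE," arXiv:1004.0264, 2010.
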